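# The Exact Bayesian Suboptimality of Learning from Informed Logging Policies in Large Action Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

In a large action space, a logging policy can cover the optimal action well only if it knows something about the environment. Bayesian analyses of off-policy learning usually assume that it knows nothing. We ask what Bayesian suboptimality can be guaranteed, under a structured linear-Gaussian prior, when the logging policy is any function of the true parameters that plays the optimal action with probability at least $1/C$. For $C\ge2$ and contexts with a continuous positive density on the unit sphere of $\mathbb R^d$, we determine the minimax value, including its leading constant. With $n$ samples and $K$ actions, its order is $C(\log K)^{d/2}(\log n)/n$, even when $K$ is superpolynomial in $n$. Neither greedy nor pessimistic policies attain it. A direct method that screens its estimates by their coverage does.

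## 1 INTRODUCTION

Off-policy learning (OPL) builds a policy from contexts, actions and rewards recorded under a logging policy. For large action spaces, Aouali et al. (2025) proposed the structured direct method (sDM), whose prior ties the action parameters to a latent vector. They measured performance by the Bayesian suboptimality (BSO) and showed that the greedy policy minimizes it. They also stated an $\mathcal O(1/\sqrt n)$ bound that involves the logging policy only through the probability it gives to the optimal action. They remarked that logging with the optimal policy would make this bound independent of $K$.

That remark lies outside their assumptions, because their posterior requires the logged actions to be independent of the true parameters. The tension is unavoidable. Every action has positive prior probability of being optimal. So a fixed logging policy that always gives the optimal action probability at least $1/C$ must have $C\ge K$. Good coverage in a large action space requires an *informed* logging policy, such as the $\epsilon$-greedy one in their experiments.

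This raises a question. *If we trust the prior, but know only that the logging policy covers the optimal action, how small can the BSO be, and what does a large action space cost?*

**Contributions.** We determine the minimax BSO over informed logging policies up to a factor $1+o(1)$ (Theorem 1). It is an explicit multiple of $\Lambda_K(\log n)/n$, where $\Lambda_K$ is a Gaussian surface area attached to the convex hull of the action parameters. We show that $\Lambda_K$ grows like $(\log K)^{d/2}$, with a constant that does not depend on the latent structure (Theorem 2). The optimum is attained by a direct method that knows neither the prior, the logging policy nor $C$. In contrast, greedy sDM is inconsistent, and pessimistic sDM loses at least a factor of order $\log n$ however it is tuned (Theorem 3).

**Related work.** The Bayesian guarantees of Hong et al. (2023), Petrik et al. (2023), Aouali et al. (2025) and Aouali (2026) scale as $n^{-1/2}$ and treat the logged actions as uninformative. Frequentist analyses allow informed logging. They study pessimism, and their worst-case rate for $C\ge2$ is also $n^{-1/2}$ (Jin et al., 2021; Rashidinejad et al., 2021; Xiao et al., 2021; Li et al., 2022).

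Rates of order $1/n$ are known under margin conditions with well-explored data (Hu et al., 2021), and for Bayesian simple regret without contexts (Komiyama et al., 2024). The closest calculation is by Azriel et al. (2021). For a fixed instance and design, they express the regret of greedy least squares as an integral of the variance over the decision boundary. Our Lemma 2 is a version of this for shrinking regions. That averaging an inverse gap over a prior produces a logarithm goes back to Lai (1987). Liu et al. (2020) filter estimates by coverage, using a fixed threshold.

Theorem 2 uses the method of Rényi and Sulanke (1963) and Raynaud (1970) for Gaussian polytopes. See Devillers et al. (2015) for hulls of perturbed points. We know of no earlier result giving the minimax BSO under informed logging, or its dependence on $K$.

## 2 BACKGROUND

Let $\mathbb S$ be the unit sphere of $\mathbb R^d$, with $d\ge2$, and let $|D|$ be the surface measure of $D\subset\mathbb S$. We write $\|x\|_H=\sqrt{x^\top Hx}$. Contexts follow a distribution $\nu$ on $\mathbb S$ with a continuous positive density $f$. The actions are $a\in[K]$, with $K\ge d+2$. We use the linear-Gaussian structured prior of Aouali et al. (2025), with isotropic action covariances:
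$$\psi\sim\mathcal N(\mu,\Sigma),\qquad \theta_a\mid\psi\sim\mathcal N(W_a\psi,\sigma_0^2I_d),\qquad R\mid\theta,X,A\sim\mathcal N(X^\top\theta_A,\sigma^2).\tag{1}$$
The $\theta_a$ are independent given $\psi$, and $(W_a)_{a\ge1}$ is a bounded sequence of matrices. Only $n$ and $K$ vary in our limits.

A policy has value $V(\pi;\theta)=\mathbb E_{X\sim\nu,A\sim\pi(\cdot\mid X)}[X^\top\theta_A]$, and the optimal action is $\pi_*(x)=\arg\max_ax^\top\theta_a$. Given $\theta$, the sample set $S=(X_i,A_i,R_i)_{i\le n}$ is i.i.d., with $A_i\sim\pi_0(\cdot\mid X_i)$. We call $(X_i,A_i)_{i\le n}$ the *design*, and set
$$G_a=\sigma^{-2}\sum_{i:A_i=a}X_iX_i^\top,\qquad B_a=\sigma^{-2}\sum_{i:A_i=a}R_iX_i .$$
Let $\mathcal N(\hat\mu_a,\hat\Sigma_a)$ be the sDM posterior of $\theta_a$, computed from (1) as if the design were fixed. The policy $\hat\pi_\beta$ maximizes $x^\top\hat\mu_a-\beta\|x\|_{\hat\Sigma_a}$ over $a$. It is greedy for $\beta=0$ and pessimistic for $\beta>0$.

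## 3 COVERAGE-SCREENED DM

An action that is optimal on a region $D$ is logged there at least on the order of $n|D|$ times. Its estimated reward on $D$ should therefore have variance $\mathcal O(1/(n|D|))$. Our method, cDM, penalizes only the estimates that fail such a test. Set
$$L=\log(nK),\qquad M=\sqrt{\log n/\log L},\qquad \tau=Ln^{-1/(d+1)} .$$

**Estimation.** Discard the actions with singular $G_a$. For the others, let
$$\hat\theta_a=G_a^{-1}B_a,\qquad w_a(x)=\|x\|_{G_a^{-1}},\qquad \ell_a(x)=x^\top\hat\theta_a-Lw_a(x).$$

**Screening.** Action $a$ claims the region $D_a=\{x\in\mathbb S:x^\top\hat\theta_a\ge\max_b\ell_b(x)\}$. It is *trusted at $x$* if
$$w_a(x)^2\le\min\Big\{\frac{M}{n|D_a|},\ \tau^2\Big\}.\tag{2}$$

**Learning.** Let $I_a(x)=x^\top\hat\theta_a$ if $a$ is trusted at $x$, and $I_a(x)=\ell_a(x)$ otherwise. cDM plays $\arg\max_aI_a(x)$, or any action if all were discarded.

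## 4 ANALYSIS

We first define the metric and then state the results. Proofs are in the appendices.

### 4.1 Bayesian Suboptimality Under Informed Logging

A *logger* is a measurable map $\theta\mapsto\pi_0^\theta$. Let $\mathcal L_C$ be the set of loggers with $\pi_0^\theta(\pi_*(x)\mid x)\ge1/C$ for almost all $(\theta,x)$. We define
$$\mathrm{BSO}_C(\hat\pi)=\sup_{\pi_0\in\mathcal L_C}\mathbb E\big[V(\pi_*;\theta)-V(\hat\pi;\theta)\big],$$
where the expectation is over the prior and the sample set.

Let $P_{-a}$ be the convex hull of $\{\theta_b:b\ne a\}$, and let $p_a$ be the density of $\theta_a$ given $\psi$. The complexity of the problem turns out to be the sum of surface integrals
$$\Lambda_K=\sum_{a=1}^K\mathbb E\int_{\partial P_{-a}}p_a(y)\,dy .$$
For small $t$, about $\Lambda_Kt$ actions on average are optimal somewhere but never by more than $t$.

### 4.2 Theoretical Results

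**Theorem 1 (Exact Minimax BSO).** *Fix $C\ge2$. Let $n\to\infty$, with $K=K_n\ge d+2$ and $\log K=n^{o(1)}$. Then*
$$\inf_{\hat\pi}\mathrm{BSO}_C(\hat\pi)=(1+o(1))\,\frac{(d-1)(d+2)}{2(d+1)}\;C\sigma^2\Lambda_K\,\frac{\log n}{n},$$
*and cDM attains this value. The lower bound holds even if the learner is given $\nu$, $C$, $\psi$ and the whole logging policy $\pi_0^\theta$.*

The value does not depend on the context density. To first order, knowing the propensities or the latent parameter does not help. The last statement needs $C\ge2$, since for $C<2$ the optimal action is the mode of the logging policy.

**Theorem 2 (Scaling with $K$).** *Let $Y_0,\dots,Y_d$ be independent standard Gaussian vectors in $\mathbb R^{d-1}$. Let $T$ be the convex hull of $Y_1,\dots,Y_d$, and $J_d=\mathbb E[\mathrm{vol}(T)\mathbf 1\{Y_0\in T\}]$. As $K\to\infty$,*
$$\Lambda_K=(1+o(1))\,(d-1)!\,|\mathbb S|\,J_d\,\frac{(2\log K)^{d/2}}{\sigma_0}.$$

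The dependence on $K$ therefore cannot be removed, but it is only polylogarithmic. For example, $J_2=1/\sqrt\pi$, so for $d=2$ and $K\to\infty$ the minimax BSO is asymptotic to
$$\frac{8\sqrt\pi}{3}\cdot\frac{C\sigma^2}{\sigma_0}\cdot\frac{\log K\,\log n}{n}.$$

**Theorem 3 (Greedy and Pessimistic Policies).** *Fix $K\ge d+2$ and $C\ge2$. There is $c>0$ such that, for all large $n$,*
$$\mathrm{BSO}_C(\hat\pi_0)\ge c\qquad\text{and}\qquad\inf_{\beta\ge0}\mathrm{BSO}_C(\hat\pi_\beta)\ge c\,\frac{(\log n)^2}{n}.$$

**Technical Challenges.** The leading term comes from niche actions, whose parameters lie a small distance $t$ outside the hull of the others. Such an action is optimal on a region of mass about $t^{d-1}$, and the logger need not play it elsewhere. Locating that region costs $(d-1)(d+2)C\sigma^2/(2nt)$. Integrating against $\Lambda_K\,dt$ down to the detection limit $t\approx n^{-1/(d+1)}$ suggests Theorem 1.

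A proof must overcome three obstacles. The logger can make useless actions look like niche actions. In the lower bound, it must cover a region without revealing its boundary. Finally, $K$ may far exceed $n$, so the error terms cannot carry extra powers of $\log K$.

## 5 CONCLUSION

Under informed logging, the minimax BSO is governed by the actions that are barely worth playing, and its dependence on $K$ is $(\log K)^{d/2}$. Attaining it requires penalizing some estimates and leaving others untouched. Our results are asymptotic in fixed dimension, and the bounds on the error terms decay slowly. We make no claim about cDM at practical sample sizes. Growing $d$, other context geometries, and $C<2$ with unknown propensities are not covered.

## ORGANIZATION OF THE SUPPLEMENTARY MATERIAL

- **Appendix A** fixes notation and states three known tools.
- **Appendix B** studies the region on which an action is optimal.
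- **Appendix C** proves Theorem 2 and describes typical draws from the prior.
- **Appendix D** proves Theorems 1 and 3.

## A DETAILED NOTATION

The constants $c$, and those hidden in $\lesssim,\gtrsim,\asymp$, depend only on $C$ and the fixed quantities of Section 2. We take $n$ large. All $o(1)$ terms are uniform in $\theta$ and in the logger. Write $\Lambda=\Lambda_K$, $m_a=W_a\psi$ and $\kappa=(d-1)(d+2)C\sigma^2$. The variable $\xi$ is standard normal, with density $\varphi$ and distribution function $\Phi$.

The hypothesis of Theorem 1 gives $L=n^{o(1)}$, $M\to\infty$ and $M\log L=o(\log n)$. An event is *negligible* if it has probability $\mathcal O(e^{-cL^2})$. Since $nK=e^L$ and the suboptimality is at most $2\max_a\|\theta_a\|$, negligible events contribute $o(1/n)$ to the BSO. We use the scales
$$\eta=L^{-\alpha},\qquad\varepsilon=\eta^{4d+12},\qquad t_+=\eta^{-2}n^{-1/(d+1)},\qquad t_-=\eta^{2d}n^{-1/(d+1)},$$
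where $\alpha\ge6$ is a sufficiently large constant depending only on $d$.

Let $h(x)=\max_bx^\top\theta_b$ and $h_{-a}(x)=\max_{b\ne a}x^\top\theta_b$. Define
$$g_a(x)=x^\top\theta_a-h_{-a}(x),\qquad t_a=\max_{\mathbb S}g_a,\qquad\mathcal X_a=\{x\in\mathbb S:g_a(x)\ge0\},\qquad\rho_a=\nu(\mathcal X_a).$$
The *height* $t_a$ is the signed distance from $\theta_a$ to $\partial P_{-a}$. We call $a$ a *vertex* if $t_a>0$. For $D\subset\mathbb S$ and a vertex $a$, set
$$\Gamma(D)=\frac{n}{C\sigma^2}\int_Dxx^\top d\nu,\qquad v_a(x)=\|x\|_{\Gamma(\mathcal X_a)^{-1}} .$$

We use three known results.

**(T1) Matrix Chernoff bound** (Tropp, 2012). Let $Y$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $b$, and let $\delta\in(0,1)$. If $\mathbb EY\succeq I$, then $Y\succeq(1-\delta)I$ with probability at least $1-de^{-\delta^2/(3b)}$. If $\mathbb EY=I$, the same holds for $Y\preceq(1+\delta)I$.

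**(T2) Polynomial sublevel sets** (Carbery and Wright, 2001). For a nonzero polynomial $\Pi$ of degree at most $k$ on $\mathbb R^m$, and all $L\ge1$ and $s>0$,
$$\mathrm{vol}\{z\in[-L,L]^m:|\Pi(z)|\le s\}\le c_\Pi L^ms^{1/k}.$$

**(T3) Affine Blaschke–Petkantschin formula** (Schneider and Weil, 2008, Theorem 7.2.7). With $H_{u,s}=\{y:u^\top y=s\}$ and measurable $\chi\ge0$,
$$\int_{(\mathbb R^d)^d}\chi\,dy=\frac{(d-1)!}{2}\int_{\mathbb S}\int_{\mathbb R}\int_{(H_{u,s})^d}\chi(y)\,\mathrm{vol}_{d-1}(\mathrm{conv}(y_1,\dots,y_d))\,dy\,ds\,du .$$

## B GEOMETRY OF OPTIMAL REGIONS

**Lemma 1.** *Suppose that $t=t_a>0$ and $\|\theta_b\|\le2L$ for all $b$. Let $s_a=c_0(n\rho_a)^{-1/2}$, with $c_0$ a large constant.*

*(a) $\nu(0\le g_a\le s)\lesssim\rho_as/t$ for all $s>0$, and $\nu(-s\le g_a\le0)\lesssim\rho_as/t$ for $0<s\le t$.*

*(b) $s_a\lesssim v_a(x)\le\frac12s_a\max\{1,-g_a(x)/t\}$ on $\mathbb S$.*

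*(c) $\mathcal X_a$ contains the cap of radius $t/(4L)$ around a maximizer $x_0$ of $g_a$. Hence $\rho_a\gtrsim(t/L)^{d-1}$ and $s_a^2\lesssim L^{d-1}/(nt^{d-1})$.*

*Proof.* The function $g_a$ is concave and positively homogeneous on $\mathbb R^d$. So $g_a(x+\lambda x_0)\ge g_a(x)+\lambda t$ for $\lambda\ge0$.

(a) Translation by $(s/t)x_0$ maps $\{\|x\|\le1,\ g_a(x)\ge-s\|x\|\}$ into $\{\|x\|\le1+s/t,\ g_a(x)\ge0\}$. Comparing volumes gives $|\{g_a\ge-s\}|\le(1+s/t)^d|\mathcal X_a|$. For $s<t$, the same argument applied to $g_a-s\|\cdot\|$ gives $|\{g_a\ge s\}|\ge(1-s/t)^d|\mathcal X_a|$. Both claims follow since $f\asymp1$.

(b) The lower bound follows from $\mathrm{tr}\,\Gamma(\mathcal X_a)\lesssim n\rho_a$. For the upper bound, fix $y\in\mathbb R^d$. Let $x_*$ maximize $|y^\top x|$ over the convex body $U=\{\|x\|\le1,\ g_a(x)\ge0\}$. On the subset $\frac34x_*+\frac14U$ of $U$ we have $|y^\top x|\ge|y^\top x_*|/2$. Therefore $\int_{\mathcal X_a}(y^\top x)^2d\nu\gtrsim\rho_a(y^\top x_*)^2$, which gives $v_a\lesssim(n\rho_a)^{-1/2}$ on $\mathcal X_a$. If $g_a(x)<0$, write $x=(x+\lambda x_0)-\lambda x_0$ with $\lambda=-g_a(x)/t$ and use the triangle inequality.

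(c) The function $g_a$ is $4L$-Lipschitz. ∎

We say that $\theta$ is *$\eta$-simple at $a$* if the following hold.

- **(S1)** $\|\theta_b\|\le L$ and $|t_b|\ge\eta$ for all $b\ne a$.
- **(S2)** $\theta_a=y+t_au$, where $u$ is the outer unit normal of a facet $F$ of $P_{-a}$, and $y\in F$ is at distance at least $\eta$ from the relative boundary of $F$.
- **(S3)** Each $\theta_b$, $b\ne a$, that is not a vertex of $F$ lies at least $\eta$ below the hyperplane of $F$.

**Lemma 2.** *Let $\theta$ be $(\eta/2)$-simple at $a$, with $t=t_a$ and $|t|\le2\varepsilon$. For $z\perp u$, put $N(z)=\max_{y'\in F}z^\top(y'-y)$.*

*(a) If $\|z\|\le\eta/(4L)$, then $g_a(u+z)=t-N(z)$. For $0\le s\le2\varepsilon$, the set $\{x\in\mathbb S:g_a(x)\ge-s\}$ lies in a cap of radius $\mathcal O((s+|t|)/\eta)$ around $u$.*

*(b) If $t\ge t_+$, then $s_a\le\eta^2t$. Moreover, uniformly in $0<r\le2L$,*
$$\Psi(r):=\int|g_a|\,\mathbf 1\{|g_a|\le rv_a\}\,d\nu=(1+o(1))\frac{\kappa r^2}{nt}.$$

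*Proof.* (a) For the points in (S3), $(u+z)^\top(\theta_b-y)\le-\eta/2+2L\|z\|\le0\le N(z)$. This gives the formula.

For a unit vector $x=\lambda u+z$, (S2) gives $g_a(x)\le\lambda t-N(z)\le|t|-\eta\|z\|/2$. So $g_a(x)\ge-s$ forces $\|z\|\le2(s+|t|)/\eta=o(\eta/L)$. The point $x$ cannot be near $-u$, because $g_a(-u)\le|t|-\eta/2$ by (S3) and $g_a$ is $4L$-Lipschitz.

(b) Lemma 1(c) gives $(s_a/t)^2\lesssim L^{d-1}\eta^{2d+2}=o(\eta^4)$. By Lemma 1(b), $|g_a|\le Ls_a=o(t)$ on the domain of integration.

Use the coordinates $x=(u+t\zeta)/\|u+t\zeta\|$, with $\zeta\in u^\perp$. Then $\mathcal X_a$ corresponds to $Q=\{N\le1\}$. Put
$$H_\lambda=\int_{\lambda Q}(1,\zeta)(1,\zeta)^\top d\zeta,\qquad q(\zeta)=(1,\zeta)^\top H_1^{-1}(1,\zeta).$$
On $2Q$, up to factors $1+o(1)$,
$$d\nu=f(u)t^{d-1}d\zeta,\qquad g_a=t(1-N(\zeta)),\qquad v_a^2=\frac{C\sigma^2q(\zeta)}{nf(u)t^{d-1}} .$$
Write $\zeta=\lambda\zeta_0$ with $\zeta_0\in\partial Q$, so that $d\zeta=\lambda^{d-2}d\lambda\,dm(\zeta_0)$ for a measure $m$ on $\partial Q$. Lemma 1(b) gives $q(0)\lesssim q(\zeta_0)$. By the triangle inequality for $\|\cdot\|_{H_1^{-1}}$, we get $q(\lambda\zeta_0)=(1+o(1))q(\zeta_0)$ when $\lambda=1+o(1)$. Integrating over $\lambda$ yields
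$$\Psi(r)=(1+o(1))\frac{C\sigma^2r^2}{nt}\int_{\partial Q}q\,dm .$$
The last integral is the derivative at $\lambda=1$ of $\int_{\lambda Q}q=\mathrm{tr}(H_1^{-1}H_\lambda)$. It therefore equals the derivative of $\log\det H_\lambda$ at $\lambda=1$. By scaling, $\det H_\lambda=\lambda^{d(d-1)+2(d-1)}\det H_1$. So the integral is $(d-1)(d+2)$, whatever the shape of $Q$. ∎

## C GEOMETRY UNDER STRUCTURED PRIORS

### C.1 Proof of Theorem 2

By scaling, assume $\sigma_0=1$. Let $r_K=\sqrt{2\log K}$. Condition on $\psi$, and put $\bar m=\sup_a\|m_a\|\lesssim\|\psi\|$. For $u\in\mathbb S$, the variable $h(u)$ has distribution function $\mathsf F(s)=\prod_b\Phi(s-u^\top m_b)$. Set
$$\lambda_b(s)=(\varphi/\Phi)(s-u^\top m_b),\qquad\lambda=\sum_b\lambda_b=\mathsf F'/\mathsf F .$$
The variable $E=-\log\mathsf F(h(u))$ is standard exponential.

Let $m_b^\perp$ be the projection of $m_b$ on $u^\perp$. Define $J(b_0,\dots,b_d)$ like $J_d$, but with $Y_i$ centered at $m_{b_i}^\perp$. This is a continuous function of the differences of the centers, and it is $\mathcal O((1+\bar m)^{d-1})$. Let $\bar J(u,s)$ be the mean of $J\cdot\mathbf 1\{b_0,\dots,b_d\text{ distinct}\}$ when the $b_i$ are drawn independently with probabilities $\lambda_b(s)/\lambda(s)$.

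A set of $d$ points spans a facet of $P_{-a}$ exactly when the remaining points of $P_{-a}$ lie on one side of it. Summing (T3) over $a$ and over these sets, the conditional version of $\Lambda$ equals
$$\frac{(d-1)!}{d!}\int_{\mathbb S}\int_{\mathbb R}\mathsf F\,\lambda^{d+1}\bar J\,ds\,du=\frac1d\int_{\mathbb S}\mathbb E\big[\lambda(h(u))^d\,\bar J(u,h(u))\mid\psi\big]\,du.\tag{3}$$

**Moments.** The ratio of $\varphi(z)/\Phi(z)$ to $-\log\Phi(z)$ is $\mathcal O(1+z_+)$ on $\mathbb R$, and is asymptotic to $z$ as $z\to\infty$. Hence $\lambda(h(u))\lesssim(1+h(u)_++\bar m)E$. So every moment of $\lambda(h(u))/r_K$ is bounded, also after averaging over $\psi$. Moreover $|h(u)-r_K|\le\bar m+1$ with probability tending to one. Thus $\lambda(h(u))/(r_KE)\to1$ in probability.

**The factor $\bar J$.** For $|s-r_K|\le\bar m+1$, the weights $\lambda_b/\lambda$ are within a factor $c(\bar m)$ of the probabilities proportional to $\exp(r_Ku^\top m_b)$. These are at most $e^{2r_K\bar m}/K\to0$. So the $b_i$ are distinct with probability tending to one.

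Let $U(v)=\log\sum_be^{v^\top m_b}$. Under the latter probabilities, the total variance of $m_b^\perp$ is $\mathrm{tr}_{u^\perp}\nabla^2U(r_Ku)$. The spherical Laplacian of $u\mapsto U(r_Ku)$ is
$$r_K^2\,\mathrm{tr}_{u^\perp}\nabla^2U(r_Ku)-(d-1)r_K\,u^\top\nabla U(r_Ku),$$
and it integrates to zero. Since $\|\nabla U\|\le\bar m$, this variance averages to at most $(d-1)\bar m/r_K$ over $u$. Hence $\bar J(u,h(u))\to J_d$ in probability, for $u$ uniform on $\mathbb S$.

By uniform integrability, the expectation of (3) is asymptotic to $d^{-1}|\mathbb S|\,r_K^d\,J_d\,\mathbb EE^d$. Since $\mathbb EE^d=d!$, the theorem follows. ∎

In particular, $\Lambda\asymp r_K^d$ for $K\ge d+2$. Omitting the point $\theta_a$ from this calculation bounds the expected number of facets of the hull by a constant times $\int_{\mathbb S}\mathbb E[(1+\bar m)^{d-1}\lambda(h(u))^{d-1}]\,du$. Therefore
$$\mathbb E\,\#\{a:t_a>0\}\lesssim r_K^{d-1}.\tag{4}$$

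### C.2 Typical Configurations

Let $p=\sum_ap_a$, $\Omega=\{y:\|y\|\le L,\ p(y)\le L^{d+2}\}$ and $\mathcal B=\{a:\theta_a\in\Omega\}$.

**Lemma 3.** *The following event $\mathcal E$ has negligible complement.*

*(i) $\|m_a\|\le L$ and $\|\theta_a\|\le L$ for all $a$.*

*(ii) $\#\mathcal B\le L^{2d+3}$.*

*(iii) For each $a\notin\mathcal B$ and $x\in\mathbb S$, at least two actions $b$ satisfy $x^\top\theta_b\ge x^\top\theta_a+1/(2L)$.*

*Proof.* Gaussian tails give (i). Condition on $\psi$ with $\max_a\|m_a\|\le L$. Then $\#\mathcal B$ is a sum of independent indicators with mean $\mathcal O(L^{2d+2})$, so Chernoff's bound gives (ii).

Cover the ball of radius $L+1$ by a grid of $L^{\mathcal O(1)}$ cubes of diameter $1/(2L)$. Outside a negligible event, each cube on which $p\ge cL^{d+2}$ contains at least two of the $\theta_b$, since its expected count is $\gtrsim L^2$. The function $\log p$ is $\mathcal O(L)$-Lipschitz on the ball of radius $2L$. So for $a\notin\mathcal B$, the cube containing $\theta_a+x/L$ is of this kind, which gives (iii). ∎

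On $\mathcal E$, every $a\notin\mathcal B$ has $t_a\le-1/(2L)$, and all vertices of every $P_{-b}$ belong to $\mathcal B$. Call $a$ *bad* if $|t_a|\le\varepsilon$ and $\theta$ is not $\eta$-simple at $a$.

**Lemma 4.** *There are $k,\gamma>0$, depending only on $d$, such that*
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{a\text{ bad}}\min\{n,1/|t_a|\}\Big]\lesssim L^k\eta^\gamma .$$

*Proof.* By a dyadic decomposition, it suffices to prove the following for $t\le\varepsilon$: the expected number of bad actions with $|t_a|\le t$, on $\mathcal E$, is at most $L^{\mathcal O(1)}\eta^\gamma t$. We identify actions with their parameters.

Let $|t_a|\le t$. Let $y$ be a point of $\partial P_{-a}$ nearest to $\theta_a$, and let $F$ be the vertex set of a facet containing $y$. Then $T=F\cup\{a\}\subset\mathcal B$, and $\#T=d+1$ almost surely. Put $\eta_1=\eta^{1/3}\le L^{-2}$, and consider the condition

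$(*)$ in every $(d+1)$-subset $T'\ne T$ of $\mathcal B$, each point is at distance at least $\eta_1$ from the affine hull of the others.

**Step 1: $(*)$ implies that $\theta$ is $\eta$-simple at $a$.** Since $P_{-a}$ has at least $d+1$ vertices, $\mathcal B\setminus T$ is nonempty. Applying $(*)$ with a point of this set shows that, for $b\in F$, both $\theta_a$ and $\theta_b$ are at least $\eta_1$ from the affine hull of $F\setminus b$. So $y$ is at least $\eta_1/2$ from it. Thus $y$ is interior to the facet, $\theta_a-y$ is normal to it, and (S2) holds. Condition (S3) follows from $(*)$ for actions in $\mathcal B$, and from (iii) for the others.

For (S1), it suffices to take $b\in\mathcal B\setminus a$. Then $|t_b|$ is the distance from $\theta_b$ to a facet of $P_{-b}$, with vertex set $F'\subset\mathcal B$. This is at least $\eta_1$ unless $F'\cup\{b\}=T$.

In that case $b\in F$. The barycentric coordinate of $b$ on the affine hull of $F$ is $(1/\eta_1)$-Lipschitz and equals $1$ at $\theta_b$. Every barycentric coordinate of $y$ is at least $\eta_1/(4L)$. So the coordinate of $b$ is at most $1-\eta_1/(4L)$ on $\mathrm{conv}((F\setminus b)\cup\{y\})$. Hence $|t_b|\ge\eta_1^2/(4L)-t\ge\eta$.

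**Step 2: $(*)$ rarely fails.** Write $\det T$ for $d!$ times the signed volume of the simplex $T$. If $(*)$ fails, some $T'\ne T$ has $|\det T'|\lesssim\eta_1L^{d-1}$.

Choose a coordinate $j$ in which the unit normal of $F$ has absolute value at least $d^{-1/2}$. Then $\theta_{a,j}$ is within $\sqrt d\,t$ of the value that makes $\det T=0$. Substitute this value into $\det T'$, and multiply by the coefficient of $\theta_{a,j}$ in $\det T$. The result is a polynomial $\Pi$ in the remaining coordinates of $T\cup T'$, and $|\Pi|\lesssim\eta_1L^{2d-2}$.

The polynomial $\Pi$ is nonzero. Indeed, place $T$ in general position within the hyperplane $\{y_j=0\}$. Then $T\cap T'$ is affinely independent, and we can complete it to a nondegenerate simplex $T'$.

Up to relabeling, only finitely many polynomials $\Pi$ arise. By (T2), these configurations of $T\cup T'$ have Lebesgue measure at most $L^{\mathcal O(1)}\eta^\gamma t$. Given $\psi$, the expected number of $m$-tuples of distinct actions whose parameters lie in a subset of $\Omega^m$ is at most $L^{(d+2)m}$ times the measure of that subset. Here $m\le2d+2$, which finishes the proof. ∎

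**Lemma 5.** *Let $\sum'_a$ denote a sum over the actions at which $\theta$ is $\eta$-simple.*

*(a) For every interval $[t,t']\subset[-\varepsilon,\varepsilon]$, $\ \mathbb E\sum'_a\mathbf 1\{t\le t_a\le t'\}\le(1+o(1))\Lambda(t'-t)$.*

*(b) $\mathbb E\big[\mathbf 1_{\mathcal E}\sum'_a\mathbf 1\{t_+\le t_a\le\varepsilon\}/t_a\big]=(1+o(1))\,\Lambda\log n/(d+1)$.*

*(c) $\mathbb E\sum_a\mathbf 1\{t_a\ge\varepsilon\}/t_a\lesssim\Lambda\log L$.*

*Proof.* Surface area is monotone on convex bodies. Hence, uniformly over convex $P$ and points $m$,
$$\int_{\partial P}e^{-c\|y-m\|^2}dy\lesssim1.\tag{5}$$
Let $u(y)$ be the facet normal at $y$, and put $\Lambda(t)=\sum_a\mathbb E\int_{\partial P_{-a}}p_a(y+tu(y))\,dy$. For $|t|\le\varepsilon$ and $\|y-m_a\|\le L$, the integrand is $(1+o(1))p_a(y)$. By (5), the other points contribute $\mathcal O(Ke^{-cL^2})$. So $\Lambda(t)=(1+o(1))\Lambda$, and (a) follows from (S2).

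For $t>0$, the prisms over the facets are disjoint, and $t_a=t$ on them. So the sum in (b), taken over all actions in these prisms and without $\mathbf 1_{\mathcal E}$, has expectation $(1+o(1))\Lambda\log(\varepsilon/t_+)$. Removing $\mathcal E^c$ and the bad actions changes this by $o(1)$, by Lemmas 3 and 4 with $\alpha$ large. This proves (b).

For (c) we use the outward normal flow, as in Nazarov (2003). For $r\ge0$, the map $y\mapsto y+r\nabla\mathrm{dist}(y,P_{-a})$ does not decrease distances or volume outside $P_{-a}$. It sends the shell $\{0<\mathrm{dist}\le s\}$ into $\{r<\mathrm{dist}\le r+s\}$. If $\|y-m_a\|\le2\sigma_0r_K$ and $r\le1/r_K$, it decreases $p_a$ by at most a constant factor. Taking $r=0,s,2s,\dots$ gives
$$\mathbb P(0<t_a\le s,\ \|\theta_a-m_a\|\le2\sigma_0r_K)\lesssim sr_K\,\mathbb P(t_a>0).$$
By (5) and the coarea formula, the rest of the shell has probability $\mathcal O(s/K)$. With (4), we get $\mathbb E\,\#\{a:0<t_a\le s\}\lesssim\Lambda s$. Sum over dyadic heights in $[\varepsilon,1]$, and use (4) for larger heights. ∎

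## D MISSING PROOFS

### D.1 Upper Bound in Theorem 1

**Proof idea.** A crude bound disposes of configurations with a bad action. In the others, at most one action has $|t_a|\le\varepsilon$. Mistakes that do not involve it are of lower order, and Lemma 2 gives the cost of those that do.

Fix a logger in $\mathcal L_C$. When $G_a$ is invertible, write $\hat\theta_a-\theta_a=G_a^{-1/2}Z_a$. Adding auxiliary variables for the other actions, the $Z_a$ are standard Gaussian and independent of $\psi$, $\theta$ and the design. Let $\mathcal D$ be the event that $\max_a\|Z_a\|\le L$ and
$$G_a\succeq(1-1/L)\,\Gamma(\mathcal X_a)\quad\text{whenever }n\rho_a\ge L^4 .$$
Apply (T1) to the samples with $A_i=a$ and $X_i\in\mathcal X_a$, normalized by $\Gamma(\mathcal X_a)$. By coverage their sum has mean at least $I$. By Lemma 1(b), each term has norm $\mathcal O(1/(n\rho_a))$. So $\mathcal E\setminus\mathcal D$ is negligible, and we work on $\mathcal E\cap\mathcal D$. There, every retained action satisfies
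$$x^\top\theta_a-2Lw_a\le\ell_a\le x^\top\theta_a,\qquad\ell_a\le I_a\le x^\top\theta_a+L\tau.\tag{6}$$
If $n\rho_a\ge L^4$, then also
$$w_a\le(1+o(1))v_a\le s_a\max\{1,-g_a/t_a\}.\tag{7}$$
Let $\Delta(x)$ be the loss of cDM at $x$. The *cost* of a set of contexts is the $\nu$-integral of $\Delta$ over it. Note that $b$ is played only on $D_b$.

**Lemma 6.** *Let $z\ge0$.*

*(a) If $n\rho_b\ge L^4$, the contexts in $\mathcal X_b$ with $0<\Delta\le zw_b$ cost $\mathcal O(z^2/(nt_b))$.*

*(b) The contexts where $b$ is played and trusted, and $0<\Delta\le zw_b$, cost $\mathcal O(Mz^2/(n|t_b|))$. A term $\mathcal O(L^5/n)$ is added if $0<n\rho_b<L^4$.*

*Proof.* (a) On this set, $0\le g_b\le\Delta\le zs_b$. By Lemma 1(a), the cost is $\lesssim z^2s_b^2\rho_b/t_b$.

(b) Here $\Delta=-g_b$. Where $\Delta\ge|t_b|$, the test (2) gives
$$\Delta\le\frac{\Delta^2}{|t_b|}\le\frac{z^2M}{n|D_b||t_b|},$$
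and we integrate over $D_b$. The case $\Delta<|t_b|$ requires $t_b>0$. If $n\rho_b\ge L^4$, then $\Delta\le\min\{zs_b,t_b\}$ by (7), and Lemma 1(a) applies as before. Otherwise the cost is $\lesssim t_b\rho_b\lesssim L^5/n$. ∎

If $b$ is optimal and retained, and $b'$ is played, then
$$\Delta\le(x^\top\theta_b-I_b)+(I_{b'}-x^\top\theta_{b'}).\tag{8}$$
The second term is positive only if $b'$ is trusted, and it is then at most $\|Z_{b'}\|w_{b'}$.

**Step 1: configurations with a bad action.** The regions $\mathcal X_b$ with $n\rho_b<L^4$ cost $L^{\mathcal O(1)}/n$ in total. Elsewhere, $\Delta$ is at most twice the larger term in (8). So Lemma 6 applies with $z=4L$. Only actions in $\mathcal B$ contribute, since $4L\tau<1/(2L)$. The suboptimality is also at most $2L$. It is therefore at most
$$L^{k'}\min\Big\{1,\frac1{n\min_b|t_b|}\Big\},$$
where $k'$ depends only on $d$. If some action is bad, then by (S1) so is the one minimizing $|t_b|$. By Lemma 4, these configurations contribute $\mathcal O(L^{k+k'}\eta^\gamma/n)$ to the BSO. This is $o(1/n)$ for $\alpha$ large.

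**Step 2: regular actions.** Suppose now that no action is bad. There are two cases.

- All $|t_b|$ exceed $\varepsilon$. We set $\eta_*=\varepsilon$.
- There is a unique *niche* action $a$ with $|t_a|\le\varepsilon$, and $\theta$ is $\eta$-simple at $a$. We set $\eta_*=\eta$.

The non-niche actions are called *regular*, and they have $|t_b|\ge\eta_*$. Put $\omega=(L/\eta_*)^{d+2}n^{-1/2}=n^{-1/2+o(1)}$. By Lemma 1(c) and (7), every regular vertex $b$ has $2Lw_b\le\omega$ on all of $\mathbb S$.

If $a$ is niche, every vertex $b$ of $P_{-a}$ has $t_b\ge-|t_a|$, so it is a regular vertex. By (6), retained regular non-vertices have $I_b\le h_{-a}-\eta/2$. Hence
$$h_{-a}-\omega\le\max_{b\ne a}\ell_b\le\max_{b\ne a}I_b\le h_{-a}+\omega,\tag{9}$$
and any played action other than $a$ has reward at least $h_{-a}-2\omega$.

In both cases, $\max_b\ell_b\ge h-\eta_*/2$. So a regular vertex $b$ has $D_b\subset\{g_b\ge-t_b\}$, and $|D_b|\lesssim\rho_b$ by Lemma 1(a). Since $M\to\infty$ and $\omega\le\tau$, (7) shows that $b$ is trusted on $\mathcal X_b$.

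Consider a mistake where the optimal action $b$ and the played action $b'$ are both regular. Then $\Delta\le\omega+L\tau<\eta_*$, so $b'$ is a vertex. The first term in (8) is at most $\|Z_b\|w_b$. By Lemma 6, with $z=2\|Z_b\|$ for action $b$, all such mistakes together cost
$$\lesssim\frac Mn\sum_{b:\,t_b\ge\varepsilon}\frac{\|Z_b\|^2}{t_b}.$$
By Lemma 5(c), the expectation is $\mathcal O(M\Lambda\log L/n)=o(\Lambda\log n/n)$.

**Step 3: the niche action.** Let $t=t_a$ and $z=1+\|Z_a\|$. It remains to bound the cost of the set $\mathcal M$ where exactly one of the optimal and played actions is $a$. On $\mathcal M$ we have $\Delta\le|g_a|+2\omega$.

Note that $\omega=o(t_-)$. If $t\ge t_-$, then $n\rho_a\ge L^4$ by Lemma 1(c). Also $\rho_a\lesssim(\varepsilon/\eta)^{d-1}$ by Lemma 2(a), which gives $\omega=o(s_a)$.

*Claim. If $t\ge t_-$ and $zs_a\le t/2$, then $a$ is trusted on $\{g_a\ge-t\}$, and this set contains $D_a$.*

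Indeed, if $g_a(x)<-t$, then (7) and (9) give $x^\top\hat\theta_a-\max_{b\ne a}\ell_b(x)\le g_a(x)/2+\omega<0$. So $D_a\subset\{g_a\ge-t\}$ and $|D_a|\lesssim\rho_a$. On $\{g_a\ge-t\}$ we have $w_a^2\le s_a^2\lesssim1/(n|D_a|)$. Lemma 1(c) also gives $s_a^{d+1}\le s_a^2t^{d-1}\lesssim L^{d-1}/n=o(\tau^{d+1})$. Thus (2) holds, which proves the claim.

Under the hypothesis of the claim, (9) shows that every $x\in\mathcal M$ satisfies
$$|g_a(x)|\le\omega+\xi_xw_a(x)\le zs_a,\qquad\text{where }\ \xi_x=-\mathrm{sign}(g_a(x))\,\frac{x^\top(\hat\theta_a-\theta_a)}{w_a(x)}.\tag{10}$$
We distinguish four ranges of $t$.

*(i) $t\le-t_+$.* By (6) and (9), $a$ is never played. So $\mathcal M$ is empty.

*(ii) $|t|\le t_-$.* By (6) and (9), $|g_a|\le2L\tau$ on $\mathcal M$. By Lemma 2(a), the cost is $\lesssim(L\tau)^d\eta^{1-d}$. By Lemma 5(a), this range contributes $\lesssim\Lambda t_-(L\tau)^d\eta^{1-d}\le\Lambda/n$.

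*(iii) $t_-<|t|<t_+$.* Where $a$ is played and $g_a\le-|t|$, we have $2\omega\le\Delta\le I_a-x^\top\theta_a+\omega$. So $a$ is trusted there and $\Delta\le2zw_a$. By Lemma 6(b), these contexts cost $\lesssim Mz^2/(n|t|)$.

The rest of $\mathcal M$ is empty if $t<0$, and lies in $\{g_a>-t\}$ if $t>0$. If $zs_a>t/2$, it costs $\lesssim t\rho_a\lesssim z^2/(nt)$. Otherwise (10) and Lemma 1(a) give the same bound. By Lemma 5(a), this range contributes
$$\lesssim\frac{M\Lambda}{n}\log\frac{t_+}{t_-}=o\Big(\frac{\Lambda\log n}{n}\Big).$$

*(iv) $t\ge t_+$.* By Lemma 2(b), the claim applies throughout $\mathcal D$. By (10) and Lemma 1(a), the term $2\omega$ in $\Delta$ costs $\lesssim\omega zs_a\rho_a/t=o(z/(nt))$.

For each $x$, the variable $\xi_x$ is standard normal given $\theta$ and the design, and $|\xi_x|\le L$ on $\mathcal D$. Also $w_a\le(1+\delta)v_a$ and $\omega\le\delta v_a$ for a deterministic $\delta=o(1)$. By (10), Fubini's theorem and Lemma 2(b), the term $|g_a|$ has expected cost at most
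$$\mathbb E\,\Psi\big(\delta+(1+\delta)\min\{\xi_+,L\}\big)=(1+o(1))\frac{\kappa}{2nt}.$$
By Lemma 5(b), this range contributes at most $(1+o(1))\kappa\Lambda\log n/(2(d+1)n)$. Adding the three steps proves the upper bound. ∎

### D.2 Lower Bound in Theorem 1

**Proof idea.** The logger rounds the niche parameter to a box. The box is small enough that the optimal region barely changes, but much larger than the estimation error.

**The logger.** Let $\delta=1/L$. Fix $a$ and $\theta_{-a}=(\theta_b)_{b\ne a}$. For each facet $F$ of $P_{-a}$, with normal $u$, partition its hyperplane into cubes of diameter $\delta\eta$. A *box* is a set
$$\{y+tu:\ y\text{ in one cube},\ t_0\le t<(1+\delta)t_0\},\qquad t_0=t_+(1+\delta)^j\le\varepsilon,\quad j\ge0 .$$
It is *active* if some $\theta_a$ in it makes $\theta$ $\eta$-simple at $a$, with facet $F$.

Heights are $1$-Lipschitz in each parameter. So every $\theta_a$ in an active box makes $\theta$ $(\eta/2)$-simple at $a$, with $t_+\le t_a\le2\varepsilon$. By (S1) and (S2), the events "$\theta_a$ lies in a given active box" are disjoint over actions and boxes.

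Outside these events, the logger plays $\pi_*$. If $\theta_a$ lies in an active box $\mathsf B$, let $\mathcal X^+$ be the union of the regions $\mathcal X_a$ over all points of $\mathsf B$. On $\mathcal X^+$, the logger plays $a$ with probability $1/C$. In every other case it plays the best action other than $a$. Since $C\ge2$, this logger belongs to $\mathcal L_C$.

Reveal $(a,\theta_{-a},\mathsf B,\psi)$ to the learner. These determine the logging policy, so the design is now independent of $\theta_a$. If $\|m_a\|\le L$, the conditional density of $\theta_a$ is uniform on $\mathsf B$ up to a factor $1+o(1)$.

**Available information.** Fix $\theta_a\in\mathsf B$, with height $t$. By Lemma 2(a), $\mathcal X^+$ lies in a cap of radius $\mathcal O(t/\eta)$ around $u$. On this cap, $x^\top\theta_a$ varies by $\mathcal O(\delta t)$ over the box. So $\mathcal X^+\subset\{g_a\ge-c\delta t\}$. By Lemma 1(a,b),
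$$\mathrm{tr}\big(\Gamma(\mathcal X_a)^{-1}\Gamma(\mathcal X^+\setminus\mathcal X_a)\big)\lesssim ns_a^2\,\delta\rho_a\lesssim\delta .$$
Put $\bar\Gamma=(1+\delta)\Gamma(\mathcal X^+)$ and $v(x)=\|x\|_{\bar\Gamma^{-1}}$. Neither depends on the point of $\mathsf B$, and $(1-o(1))v_a\le v\le v_a$. The mean of $G_a$ is $\Gamma(\mathcal X^+)$, and $\delta^2n\rho_a\to\infty$. By (T1), $G_a\preceq\bar\Gamma$ with probability $1-o(1)$.

**Reflection.** For fixed $x$, consider the map
$$\theta_a\mapsto\theta_a'=\theta_a-2g_a(x)\,\bar\Gamma^{-1}x/v(x)^2 .$$
It is an affine involution, so it preserves volume. It reverses the sign of $g_a(x)$, and $\|\theta_a'-\theta_a\|_{\bar\Gamma}=2|g_a(x)|/v(x)$.

Say that the learner errs at $x$ if it plays $a$ when $g_a(x)<0$, or does not play $a$ when $g_a(x)>0$. An error loses at least $|g_a(x)|$. Suppose that $\theta_a$ and $\theta'_a$ both lie in $\mathsf B$. Given a design with $G_a\preceq\bar\Gamma$, their reward laws are Gaussians at Mahalanobis distance at most $2|g_a(x)|/v(x)$. So the two error probabilities sum to at least $(2-o(1))\Phi(-|g_a(x)|/v(x))$.

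If $|g_a(x)|\le Lv(x)$, the displacement $e=\theta_a'-\theta_a$ satisfies $|e^\top x'|\le Ls_a$ for all $x'\in\mathcal X_a$. Lemmas 1(c) and 2(b) then give
$$|u^\top e|\le L\eta^2t=o(\delta t),\qquad\|e\|\lesssim L^2\eta^2=o(\delta\eta).$$
Thus, for $\theta_a$ outside a fraction $o(1)$ of the box, $\theta_a'\in\mathsf B$ for every such $x$. Pair each point with its reflection and integrate over $x$. The conditional expected suboptimality is then at least $1-o(1)$ times the infimum over $\mathsf B$ of
$$\int|g_a|\,\Phi(-|g_a|/v)\,\mathbf 1\{|g_a|\le Lv\}\,d\nu=\mathbb E\int|g_a|\,\mathbf 1\big\{|g_a|\le\min\{\xi_+,L\}\,v\big\}\,d\nu .$$
By Lemma 2(b), this equals $(1+o(1))\kappa/(2nt)$. Summing over actions and active boxes, Lemma 5(b) gives a BSO of at least $(1-o(1))\kappa\Lambda\log n/(2(d+1)n)$. ∎

### D.3 Proof of Theorem 3

Here constants may depend on $K$. Let $\Sigma_0$ be the prior covariance of $\theta\in\mathbb R^{dK}$, which is nonsingular. The joint sDM covariance is $\hat\Sigma=(\Sigma_0^{-1}+\mathrm{diag}(G_a))^{-1}$. So $\hat\Sigma_a\asymp(I+G_a)^{-1}$ in the semidefinite order. Let $\xi_i$ be the standardized reward noises, and $e_a$ the coordinate vectors of $\mathbb R^K$. Then
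$$\hat\mu-\theta=\hat\Sigma\Big(\Sigma_0^{-1}(\mathbb E\theta-\theta)+\sigma^{-1}\sum_i\xi_i\,e_{A_i}\otimes X_i\Big).$$
For bounded $\theta$ and any design, $\mathbb E\|\hat\mu-\theta\|^2_{\hat\Sigma^{-1}}\lesssim1$. Hence, with conditional probability at least $0.9$,
$$|x^\top(\hat\mu_a-\theta_a)|\lesssim\|x\|_{\hat\Sigma_a}\quad\text{for all }x\text{ and }a.\tag{11}$$
This remains true if one $\xi_i$ is replaced by zero.

**Small $\beta$.** Restrict to a bounded set of $\theta$, of positive prior probability, on which action $1$ is not a vertex and all $|t_b|\ge c$. Let the logger play action $1$ with probability $1/n$, and $\pi_*$ otherwise. With probability $\gtrsim1$, three things happen:

- Action $1$ is logged exactly once, say in round $i$.
- Every vertex $b$ has $G_b\succeq cnI$.
- Inequality (11) holds with $\xi_i$ replaced by zero.

Independently, $\xi_i\in[T,2T]$ with probability $\gtrsim e^{-2T^2}$, where $T=c_1(1+\beta)$ and $c_1$ is large. Restoring $\xi_i$ moves $\hat\mu_1$ by a vector of norm $\gtrsim T$. It moves the posterior mean of a vertex $b$ by $\mathcal O(T/\sqrt n)$, because the cross block of $\hat\Sigma$ has norm at most $(\|\hat\Sigma_b\|\|\hat\Sigma_1\|)^{1/2}$.

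On a cap of constant size, action $1$ then outranks every vertex, and the loss there is at least $c$. Therefore $\mathrm{BSO}_C(\hat\pi_\beta)\gtrsim e^{-c_2\beta^2}$. This proves the claim for $\beta=0$. It also gives $\mathrm{BSO}_C(\hat\pi_\beta)\gtrsim n^{-1/2}$ whenever $\beta^2\le\log n/(2c_2)$.

**Large $\beta$.** Now let $\beta^2\ge\log n/(2c_2)$, and let the logger be $\pi_*$. Take $\theta_{-1}$ near a fixed configuration made of a simplex and points interior to it. Put $\theta_1$ above the middle of a facet, at height $t\in[n^{-1/(2d+2)},n^{-1/(4d+4)}]$. The prior density is bounded below on this family.

In Lemma 2(a) we now have $N(z)\asymp\|z\|$. So $\rho_1\asymp t^{d-1}$, and $\nu(r/2\le g_1\le r)\asymp t^{d-2}r$ for $r\le t/2$. Put $s=(nt^{d-1})^{-1/2}$. With probability $\gtrsim1$, (11) holds, $\|x\|_{\hat\Sigma_1}\gtrsim s$ on $\mathbb S$, and the other vertices have $\|x\|_{\hat\Sigma_b}\lesssim n^{-1/2}=o(s)$.

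Action $1$ is then not played where $0\le g_1\le c\beta s$. This includes $0\le g_1\le r$ for $r=c's\sqrt{\log n}=o(t)$. The suboptimality is therefore $\gtrsim t^{d-2}r^2\asymp\log n/(nt)$. Integrating over $t$ gives $\mathrm{BSO}_C(\hat\pi_\beta)\gtrsim(\log n)^2/n$. ∎
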